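# Admissible Linear Shrinkage Estimators for the Precision Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which linear shrinkage estimators $\alpha S^{-1}+\beta\Pi_0$ of a $p$-dimensional normal precision matrix are admissible under the Frobenius loss. The admissible intensities are quantized. For $\alpha\ne0$ the estimator is admissible if and only if $\beta>0$, $0<n\alpha\le n-p-3$, and $n\alpha$ is an integer or exceeds $p-1$. Letting $\beta$ depend on the data closes exactly one of the gaps. If both intensities are estimated, admissibility forces them to be functions of $\det S$ and $\operatorname{tr}(\Pi_0S)$, and for $p>n$ it forces the weight of the Moore–Penrose inverse to vanish. As a consequence, when $p/n\to c\in(0,1)$, no admissible linear shrinkage estimator stays within a constant factor of the oracle loss. Finally, we show that the truncated estimator of Bodnar, Gupta and Parolya, although inadmissible, is asymptotically minimax among all estimators on Frobenius neighbourhoods of the target.

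## 1 Introduction

Portfolio weights, discriminant rules and spatial filters are computed from a precision matrix, which has to be estimated. For normal samples of fixed dimension this is a classical problem of decision theory. Efron and Morris (1976) improved on multiples of the inverse sample covariance matrix $S^{-1}$ by adding a multiple of $I/\operatorname{tr}S$. Further dominance results under several losses are due to Haff (1979), Kubokawa (2005) and Tsukuma and Konno (2006). The singular case was studied by Kubokawa and Srivastava (2008).

When the dimension $p$ is comparable to the sample size $n$, the usual benchmark is an oracle. Bodnar et al. (2013) considered the family $\alpha S^{-1}+\beta\Pi_0$ with an arbitrary target $\Pi_0$, using the Moore–Penrose inverse $S^+$ for $p>n$. For $p/n\to c<1$ they estimated the oracle intensities consistently. Bodnar and Parolya (2024) obtained feasible intensities for $p>n$ under a different quadratic loss. Nonlinear and polynomial rules were developed by Ledoit and Wolf (2012) and Bodnar et al. (2026). In each of these papers, optimality refers to a prescribed family of estimators.

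We ask which members of the linear family cannot be improved by *any* estimator. For one-parameter exponential families such questions go back to Karlin (1958), and for a normal mean vector to Cohen (1966). There the admissible intensities fill intervals. For the precision matrix they do not. If $p=100$ and $n=150$, the admissible values of $\alpha$ are exactly $0,\frac1{150},\dots,\frac{47}{150}$.

The reason is a theorem of Gindikin (1975): $(\det W)^{-a/2}$ is the Laplace transform of a positive measure only for $a\in\{0,1,\dots,p-1\}\cup(p-1,\infty)$ (see also Scott and Sokal (2014)). Admissible estimators of a natural parameter are generalized Bayes under broad conditions (see Berger and Srinivasan (1978), Brown (1986)), and this links the two subjects. We are not aware of an earlier use of this link, or of an earlier classification of these estimators. Our proofs construct the improvements directly, so they also cover singular samples and arbitrary measurable intensities.

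Several tools are borrowed. Testing positivity by moments is the idea behind the elementary proofs of Gindikin's theorem (see Shanbhag (1988)). Admissibility is proved by the method of Blyth (1951) with an inequality of Eaton (1992). Our priors for fixed intensities are of matrix beta type. Related priors occur in Kubokawa (2005) and Tsukuma (2014), and their singular versions in Uhlig (1994). The minimax lower bound follows the scheme of Pinsker (1980).

Section 2 fixes the notation. Section 3 classifies the admissible intensities. Section 4 treats the case in which both are estimated, and Section 5 gives the minimax result. Section 6 is a summary. All proofs are in the appendix (Section 7).

## 2 Assumptions and notations

Our notation is as follows.

- $Y$ is the $p\times n$ observation matrix, $W=YY'$, $S=W/n$ and $m=n-p$. The precision matrix is $\Omega=\Sigma^{-1}$.
- $\langle A,B\rangle=\operatorname{tr}(AB')$, $\|A\|_F^2=\langle A,A\rangle$, $\|A\|_2$ is the spectral norm, and $\tau(A)=\operatorname{tr}(A)/p$. Gradients on the symmetric matrices refer to this inner product.
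- We write $a=n\alpha$, so that $\alpha S^+=aW^+$.
- $\mathcal G_p=\{0,1,\dots,p-1\}\cup(p-1,\infty)$ is the Gindikin set.
- An estimator $\delta$ is a measurable function of $Y$ with values in the symmetric matrices. Its risk is $R(\delta,\Omega)=E\|\delta-\Omega\|_F^2$. It is *admissible* if no estimator has a risk that is at most as large for all $\Omega\succ0$ and smaller for some $\Omega$.
- A *linear shrinkage estimator* has the form $\hat\alpha S^++\hat\beta\Pi_0$, where $\hat\alpha$ and $\hat\beta$ are real statistics.

The first two of the following assumptions hold throughout. The third is used only in asymptotic statements.

**(A1)** The columns of $Y$ are independent $N_p(0,\Sigma)$ vectors, $p\ge2$ and $n\ge5$.

**(A2)** The target $\Pi_0$ is nonrandom and positive definite.

**(A3)** $p/n\to c\in(0,1)$, and the eigenvalues of $\Pi_0$ stay in a compact subset of $(0,\infty)$.

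The scale of $\Pi_0$ is absorbed by $\hat\beta$, so (A3) in effect restricts only its condition number.

## 3 Admissible shrinkage intensities

### 3.1 Case $p\le n$

We begin with nonrandom intensities. Here $\beta\Pi_0$ may be replaced by any symmetric matrix.

**Theorem 3.1.** *Let $p\le n$, $\alpha\in\mathbb R$, and let $B$ be a nonrandom symmetric matrix. The estimator $\alpha S^{-1}+B$ is admissible if and only if $B\succ0$ and*
$$\alpha=0\qquad\text{or}\qquad n\alpha\in\mathcal G_p\cap(0,\,n-p-3].$$

If $n\le 2p+2$, only finitely many values of $\alpha$ are admissible. Inside a gap the estimator is improved, for all $\Omega$ at once, by a smooth modification on a small ball of sample covariance matrices.

In practice $\beta$ carries the unknown scale and is estimated. One might expect this to remove the gaps. It removes only the last one.

**Theorem 3.2.** *Let $0\le n\alpha\le n-p-3$.*

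*(i) There is a statistic $\hat\beta$ for which $\alpha S^{-1}+\hat\beta\Pi_0$ is admissible if and only if $n\alpha\in\mathcal G_{p-1}$.*

*(ii) If $0<n\alpha<n-p-3$ and $b\in\mathbb R$, the estimator of Efron–Morris type*
$$\alpha S^{-1}+\frac{b}{n\operatorname{tr}(\Pi_0S)}\,\Pi_0$$
*is admissible if and only if $n\alpha\in\mathcal G_{p-1}$ and $b=np(1-\alpha)-4$.*

Part (ii) provides admissible scale equivariant estimators in closed form for every target.

### 3.2 Case $p>n$

For singular $S$ we allow both intensities to be random from the start.

**Theorem 3.3.** *Let $p>n$. If $\hat\alpha S^++\hat\beta\Pi_0$ is admissible, then $\hat\alpha=0$ almost surely. For nonrandom intensities the estimator is admissible if and only if $\alpha=0$ and $\beta>0$.*

Thus every linear shrinkage estimator that actually uses the Moore–Penrose inverse is dominated in Frobenius risk, however its intensities are chosen.

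## 4 Estimated shrinkage intensities

For $p\le n$, admissibility restricts the information that the intensities may use.

**Theorem 4.1.** *Let $p\le n$. If $\hat\alpha S^{-1}+\hat\beta\Pi_0$ is admissible, then $\hat\alpha\ge0$ almost surely, and both intensities are almost surely equal to functions of the pair*
$$\bigl(\det S,\ \operatorname{tr}(\Pi_0S)\bigr).$$

Admissible rules with two random intensities do exist. Examples are the Bayes rules for finite mixtures, over $\beta$ and $a<n-p-3$, of the priors used for Theorem 3.1.

For $p<n$, the optimal linear shrinkage estimator $\widehat\Pi_{OLSE}$ of Bodnar et al. (2013) has the intensities
$$\hat\alpha=1-\frac pn-\frac{n^{-1}(\operatorname{tr}S^{-1})^2\|\Pi_0\|_F^2}{\|S^{-1}\|_F^2\|\Pi_0\|_F^2-\langle S^{-1},\Pi_0\rangle^2},\qquad \hat\beta=\frac{\langle S^{-1},\Pi_0\rangle}{\|\Pi_0\|_F^2}\Bigl(1-\frac pn-\hat\alpha\Bigr).\tag{4.1}$$
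This $\hat\alpha$ is negative when $S^{-1}$ is nearly proportional to $\Pi_0$. Let $\widehat\Pi_{+}$ be the estimator obtained by using $\max(\hat\alpha,0)$ instead, also in the formula for $\hat\beta$.

**Corollary 4.1.** *Both $\widehat\Pi_{OLSE}$ and $\widehat\Pi_+$ are inadmissible for all $p<n$ and all targets.*

This cannot be repaired within the linear family without giving up the oracle property. Denote the oracle loss by
$$\ell^*=\min_{\alpha,\beta}\|\alpha S^{-1}+\beta\Pi_0-\Omega\|_F^2 .$$

**Theorem 4.2.** *Assume (A3). For every $K>0$ there are two sequences $\Sigma_n^{(1)}$ and $\Sigma_n^{(2)}$, with eigenvalues in a fixed compact subset of $(0,\infty)$, such that the following holds for all large $n$. Every admissible linear shrinkage estimator $\delta$ satisfies*
$$P\bigl(\|\delta-\Omega\|_F^2\ge K\ell^*\bigr)\ge\tfrac14$$
*under at least one of $\Sigma_n^{(1)}$ and $\Sigma_n^{(2)}$.*

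The oracle intensity depends on the Frobenius distance between $\Omega$ and the target. The two statistics of Theorem 4.1 do not determine that distance, even approximately. In particular, an admissible estimator that asymptotically matches the linear oracle for all well-conditioned covariance matrices has to leave the linear family.

## 5 Comparison with arbitrary estimators

We now ask how much can be gained over $\widehat\Pi_+$ in the worst case. Measure the quality of the target by
$$d(\Omega)=\frac1p\min_\beta\|\Omega-\beta\Pi_0\|_F^2,$$
and put $\mathcal B_n(\rho)=\{\Omega\succ0:\ \tau(\Omega)\le1,\ d(\Omega)\le\rho\}$. The first constraint fixes the scale.

**Theorem 5.1.** *Assume (A3). For every $\rho>0$,*
$$\lim_{n\to\infty}\ \inf_\delta\sup_{\Omega\in\mathcal B_n(\rho)}\frac{R(\delta,\Omega)}p=\lim_{n\to\infty}\ \sup_{\Omega\in\mathcal B_n(\rho)}\frac{R(\widehat\Pi_+,\Omega)}p=\frac{c\rho}{c+(1-c)\rho},$$
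*where the infimum is over all estimators.*

The estimator $\widehat\Pi_+$ does not depend on $\rho$, so it attains the exact minimax constant for all radii simultaneously. Nonlinear shrinkage can do better at particular matrices, but it cannot lower this constant.

## 6 Summary

The admissible nonrandom intensities of $S^{-1}$ are given by the Gindikin set of rank $p$, cut off at $n-p-3$. Estimating the weight of the target lowers the rank by one. The Moore–Penrose inverse never receives a nonzero admissible weight. Within the linear family, admissibility is incompatible with attaining the oracle, while the truncated estimator of Bodnar et al. (2013) is asymptotically minimax among all estimators. These statements concern normal samples and the Frobenius loss. We do not quantify the finite-sample gains of the dominating estimators.

## 7 Appendix

Standard properties of the Wishart distribution are taken from Muirhead (1982, Section 3.2). In particular, if $W\sim W_p(\nu,\Sigma)$, then $(W^{-1})_{ii}\sim\omega_{ii}/\chi^2_{\nu-p+1}$, and $EW^{-1}=\Omega/(\nu-p-1)$ for $\nu>p+1$. For $p\le n$ the density of our $W$ is
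$$C(\Omega)(\det W)^{(m-1)/2}e^{-\langle\Omega,W\rangle/2}.$$
An estimator whose risk is infinite everywhere is dominated by a constant. To prove inadmissibility it therefore suffices to lower the risk wherever it is finite.

The first lemma turns a negative formal moment into an improvement.

**Lemma 7.1.** *Let $p\le n$, let $Q\ge0$ be a polynomial on the symmetric matrices, and put*
$$q(W)=(\det W)^{a/2}\,Q(-2\nabla)\,(\det W)^{-a/2}.$$
*Suppose that $q(W_0)<0$ for some $W_0\succ0$, and let $\delta=aW^{-1}+B$. Then there is a smooth compactly supported $g(W)$ such that*
$$E\bigl[2\langle g,\delta-\Omega\rangle+\|g\|_F^2\bigr]<0\quad\text{for all }\Omega\succ0.$$
*If $Q(\Xi+x\Pi_0)=Q(\Xi)$ for all $\Xi$ and $x$, then $g$ can be chosen with $\langle g,\Pi_0\rangle=0$.*

*Proof.* The density of $W$ is $C(\Omega)fu_\Omega$, where
$$f=(\det W)^{(m-1-a)/2}e^{-\langle B,W\rangle/2},\qquad u_\Omega=(\det W)^{a/2}e^{-\langle\Omega-B,W\rangle/2}.$$
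We have $\nabla u_\Omega=\frac12(\delta-\Omega)u_\Omega$. The differential operator
$$\mathcal Du=(\det W)^{a/2}Q(-2\nabla)\bigl[(\det W)^{-a/2}u\bigr]-qu$$
has smooth coefficients, order $l=\deg Q$, and no term of order zero. Moreover,
$$\mathcal Du_\Omega=\bigl(Q(\Omega-B)-q\bigr)u_\Omega\ge-qu_\Omega .$$

Let $\chi\ge0$ be a nonzero smooth function supported in a small closed ball around $W_0$ on which $q\le-q_0<0$. Integrating each term by parts at most $l-1$ times gives
$$\int\chi^{2l}\,\mathcal Du\,dW=\int\langle G,\nabla u\rangle\,dW\quad\text{for all smooth }u,$$
where $G$ is smooth and $\|G\|_F\le C\chi^l$. For $g=-\varepsilon G/f$ the expectation in the lemma equals
$$C(\Omega)\int\Bigl(-4\varepsilon\langle G,\nabla u_\Omega\rangle+\varepsilon^2\frac{\|G\|_F^2}{f}u_\Omega\Bigr)dW\le C(\Omega)\,\varepsilon(-4q_0+C'\varepsilon)\int\chi^{2l}u_\Omega\,dW.$$
The constant $C'$ does not depend on $\Omega$, so one small $\varepsilon$ works for all $\Omega$.

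Under the additional hypothesis, $\mathcal D$ differentiates only in directions orthogonal to $\Pi_0$. Then $G$ has no component along $\Pi_0$. ∎

For fixed $W$, the quantity $q(W)$ is a polynomial in $a$. For integers $a\ge p$, differentiation of the Wishart integral gives
$$q(W)=E\,Q(\Xi),\qquad \Xi\sim W_p(a,W^{-1}).\tag{7.1}$$
Hence (7.1) determines $q$ for all real $a$.

The next lemma gives admissibility. Let $\nu\neq0$ be a measure on $\{\Omega\succ0:\Omega\succeq B\}$ whose Laplace transform $L(W)=\int e^{-\langle\Omega,W\rangle/2}\nu(d\Omega)$ is finite for $W\succ0$. Under the prior $\pi(d\Omega)=\nu(d\Omega)/C(\Omega)$, the marginal density of $W$ and the posterior mean are
$$f=(\det W)^{(m-1)/2}L,\qquad\delta=-2\nabla\log L.$$
Write $E_W$ for the posterior expectation, $T=\operatorname{tr}(\Omega-B)$ and $\lambda=\|W^{-1}\|_2$.

**Lemma 7.2.** *Suppose that $\delta$ has finite risk and that the following conditions hold.*

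*(a) The posterior law of $T$ is that of $\sum_{i=1}^k\theta_i(W)\xi_i$, where $\lambda=\theta_1\ge\theta_i\ge0$ and the $\xi_i$ are independent chi-square variables with fixed positive degrees of freedom.*

*(b) $\sup_{x>0}\int_{x\le\lambda\le2x}\lambda^2f\,dW<\infty$.*

*Then $\delta$ is admissible.*

*Proof.* Put $h_j=\max(0,1-|\log T|/j)$, and let primes denote an independent posterior draw. Then $\|\Omega-\Omega'\|_F\le T+T'$. Define
$$\mathcal E_j=\int E_W\bigl[(h_j-h_j')^2(T+T')^2\bigr]f\,dW.$$
In the representation (a), let $\Gamma=\sum\xi_i+\sum\xi_i'$. Let $\Lambda$ be the largest of $|\log\xi_1|$, $|\log\sum\xi_i|$ and their primed versions. Then $T+T'\le\lambda\Gamma$ and $|h_j-h_j'|\le2\Lambda/j$. Also $h_j=h_j'=0$ unless $|\log\lambda|\le j+\Lambda$. By (b),
$$\mathcal E_j\le Cj^{-2}E\bigl[\Lambda^2\Gamma^2(j+\Lambda)\bigr]\to0.$$
In the same way, Jensen's inequality gives
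$$\int R(\delta,\Omega)h_j^2\,d\pi\le\int E_W\bigl[h_j^2(T+T')^2\bigr]f\,dW\le C\,E\bigl[\Gamma^2(j+\Lambda)\bigr]<\infty .$$
Since $E_W[h_j^2(\Omega-\delta)]=\frac12E_W[(h_j^2-h_j'^2)(\Omega-\Omega')]$, the Cauchy–Schwarz inequality yields
$$\bigl\|E_W[h_j^2(\Omega-\delta)]\bigr\|_F^2\le E_W[h_j^2]\;E_W\bigl[(h_j-h_j')^2(T+T')^2\bigr].$$

Suppose that the risk of $\delta+g$ is nowhere larger than that of $\delta$. By sufficiency we may take $g$ to be a function of $W$. Integrate the risk inequality against $h_j^2\,d\pi$. Then $J_j=\int E_W[h_j^2]\,\|g\|_F^2f\,dW$ is finite, and
$$J_j\le2\int\bigl\langle g,E_W[h_j^2(\Omega-\delta)]\bigr\rangle f\,dW\le2\sqrt{J_j\mathcal E_j}.$$
Hence $J_j\to0$. As $h_j\to1$, Fatou's lemma gives $g=0$ almost everywhere. ∎

**Proof of Theorem 3.1.** Let $\delta=aW^{-1}+B$.

*Sufficiency.* If $a=0$, then $\delta$ has risk zero at $\Omega=B$. Every estimator with this property equals $B$ almost everywhere, so $\delta$ is admissible.

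Let $a\in\mathcal G_p\cap(0,m-3]$. Then $(\det W)^{-a/2}=\int e^{-\langle\Xi,W\rangle/2}\mu_a(d\Xi)$ for a measure $\mu_a$ on $\{\Xi\succeq0\}$. For integer $a$, it is a multiple of the image of Lebesgue measure on $\mathbb R^{p\times a}$ under $Z\mapsto ZZ'$. For $a>p-1$, it is a multiple of $(\det\Xi)^{(a-p-1)/2}d\Xi$.

Let $\nu$ be the translate of $\mu_a$ by $B$. Then $L=(\det W)^{-a/2}e^{-\langle B,W\rangle/2}$, and the posterior mean is $\delta$. Condition (a) holds because $E_We^{-zT/2}=\det(I+zW^{-1})^{-a/2}$. The function $f$ is proportional to the $W_p(n-a,B^{-1})$ density. Under that law $(W^{-1})_{ii}\sim b_{ii}/\chi^2_{m-a+1}$ with $m-a+1\ge4$. Hence $P(\lambda\ge x)\le Cx^{-2}$, which gives (b).

*Necessity.* Let $\delta$ be admissible.

*Step 1: the range of $a$.* Projection onto the positive semidefinite cone lowers the loss whenever it changes the estimate. So $aW^{-1}+B\succeq0$ for all $W\succ0$, and rescaling $W$ gives $a\ge0$ and $B\succeq0$. If $m\le3$, then $E\|W^{-1}\|_F^2=\infty$, and therefore $a=0$.

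If $m\ge4$, the diagonal entries in an eigenbasis of $\Omega$ give $E\|W^{-1}\|_F^2\ge\|\Omega\|_F^2/((m-1)(m-3))$. Thus
$$\frac12\frac{\partial R}{\partial a}=aE\|W^{-1}\|_F^2+\frac{\langle B,\Omega\rangle-\|\Omega\|_F^2}{m-1}>0\quad\text{for }a>m-3,$$
and therefore $a\le m-3$.

*Step 2: $B$ is nonsingular.* Otherwise rotate the coordinates so that $b_{11}=0$. We claim that
$$E\bigl[(\delta_{11}-\omega_{11})/w_{11}\bigr]\le-\kappa\,\sigma_{11}^{-2}\tag{7.2}$$
for some $\kappa>0$ that does not depend on $\Omega$. For $a=0$ this follows from $\omega_{11}\ge1/\sigma_{11}$ and $w_{11}\sim\sigma_{11}\chi_n^2$.

For $0<a\le m-3$, write $(W^{-1})_{11}=w_{11}^{-1}+v'W_{22\cdot1}^{-1}v$ with $v=W_{21}/w_{11}$. Given $w_{11}$, the vector $v\sim N(\Sigma_{21}/\sigma_{11},\Sigma_{22\cdot1}/w_{11})$ is independent of $W_{22\cdot1}\sim W_{p-1}(n-1,\Sigma_{22\cdot1})$. Hence
$$E\bigl[(W^{-1})_{11}\mid w_{11}\bigr]=\frac1{m-1}\Bigl(\frac{n-2}{w_{11}}+\omega_{11}-\frac1{\sigma_{11}}\Bigr).$$
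Using $\omega_{11}\ge1/\sigma_{11}$ again, we obtain (7.2) with
$$\kappa=\frac1{n-2}-\frac a{(m-1)(n-4)}.$$
This is positive because $\frac{m-3}{m-1}<\frac{n-4}{n-2}$ for $p\ge2$. Since $Ew_{11}^{-2}=\sigma_{11}^{-2}/((n-2)(n-4))$, adding $\varepsilon/w_{11}$ to $\delta_{11}$ lowers the risk everywhere for small $\varepsilon>0$.

*Step 3: the gaps.* Suppose that $0<a<p-1$ is not an integer, and put $r=\lfloor a\rfloor+2\le p$. Let $Q$ be the square of the leading $r\times r$ minor. By (7.1) and the Bartlett decomposition,
$$q(I)=\prod_{j=0}^{r-1}(a-j)(a-j+2).$$
The factor $a-r+1$ is negative and all others are positive. Lemma 7.1 shows that $\delta$ is inadmissible. ∎

The last gap is closed by the following variant of Gindikin's theorem.

**Lemma 7.3.** *For $p-2<a<p-1$, the function $(\det W)^{-a/2}/\operatorname{tr}W$ is the Laplace transform of a positive measure on $\{\Xi\succeq0\}$.*

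*Proof.* For $0<z<1$ the Wishart integral reads
$$\int_{\Xi\succ0}e^{-\langle W,\Xi\rangle}(\det\Xi)^{-z}d\Xi=\Gamma(1-z)\gamma(z)(\det W)^{z-\frac{p+1}2},\qquad\gamma(z)=C_p\prod_{j=1}^{p-1}\Gamma\bigl(1+\tfrac j2-z\bigr).$$
Write $\Xi=\Xi_0+xI$, where $x$ is the smallest eigenvalue of $\Xi$ and $\Xi_0$ has eigenvalues $0,\zeta_1,\dots,\zeta_{p-1}$. Then $d\Xi=dx\,\sigma(d\Xi_0)$. The measure $\sigma$ is orthogonally invariant, with eigenvalue density proportional to $\prod_i\zeta_i\prod_{i<j}|\zeta_i-\zeta_j|$.

Insert $(\zeta_i+x)^{-z}=\Gamma(z)^{-1}\int_0^\infty y_i^{z-1}e^{-(\zeta_i+x)y_i}dy_i$ and integrate over $x$. The factor $\Gamma(1-z)$ cancels. With $t=\operatorname{tr}W$ and $y=\sum y_i$ we obtain
$$\Gamma(z)^{p-1}\gamma(z)(\det W)^{z-\frac{p+1}2}=\iint e^{-\langle W,\Xi_0\rangle}(t+y)^{z-1}\prod_i\bigl(y_i^{z-1}e^{-\zeta_iy_i}dy_i\bigr)\,\sigma(d\Xi_0).\tag{7.3}$$

For $1\le z<\frac32$ we have $(t+y)^{z-1}\le t^{z-1}+\sum y_i^{z-1}$. The integral over the $y_i$ is therefore at most $C\prod\zeta_i^{-z}\,(1+\sum\zeta_i^{1-z})$. After multiplication by the density of $\sigma$, every $\zeta_i$ has exponent at least $2-2z>-1$. The factor $e^{-\langle W,\Xi_0\rangle}$ gives exponential decay at infinity. Thus both sides of (7.3) are analytic in $0<\operatorname{Re}z<\frac32$, and they agree there.

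Take $z=(p+1-a)/2\in(1,\frac32)$, where the constant on the left is positive, and divide by $t$. The function
$$(t+y)^{z-1}/t=(t+y)^{z-2}(1+y/t)$$
is a positive mixture of the functions $e^{-xt}=e^{-\langle W,xI\rangle}$, $x\ge0$. This proves the lemma. ∎

**Proof of Theorem 3.2.** *Necessity of $a\in\mathcal G_{p-1}$.* Let $0<a<p-2$ be a noninteger, and put $r=\lfloor a\rfloor+2\le p-1$. With $A=\Pi_0^{-1/2}\Xi\Pi_0^{-1/2}$, let $Q(\Xi)$ be the Gram determinant of the vectors $e_1,Ae_1,\dots,A^re_1$. This polynomial is nonnegative. It is unchanged under $A\mapsto A+xI$, that is, under $\Xi\mapsto\Xi+x\Pi_0$.

We compute $q(\Pi_0^{-1})$ from (7.1). For integer degrees of freedom $k\ge p$ we have $A\sim W_p(k,I)$. An orthogonal conjugation fixing $e_1$ makes $A$ tridiagonal, with off-diagonal entries $b_j=\chi_{k-j+1}\tilde\chi_{p-j}$ and all chi variables independent (Silverstein (1985), Dumitriu and Edelman (2002)). The vectors $A^je_1$ then form a triangular system, so $Q=\prod_{j=1}^rb_j^{2(r+1-j)}$. Put $[x]_l=x(x+2)\cdots(x+2l-2)$. Taking expectations and replacing $k$ by $a$ gives
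$$q(\Pi_0^{-1})=\prod_{j=1}^r[a-j+1]_{r+1-j}\,[p-j]_{r+1-j}.$$
The factor $[a-r+1]_1$ is negative and all others are positive.

Lemma 7.1 with $B=0$ provides an improvement $g$ with $\langle g,\Pi_0\rangle=0$. The change of loss caused by adding $g$ to $aW^{-1}+\hat\beta\Pi_0$ does not depend on $\hat\beta$. All these estimators are therefore inadmissible.

*Necessity of the value of $b$.* Let $y=\langle\Pi_0,W\rangle$, $\delta=aW^{-1}+b\Pi_0/y$ and $g=W/y^2$. The variable $\langle\Omega,W\rangle\sim\chi^2_{np}$ is independent of $W/\langle\Omega,W\rangle$, so $E\langle g,\Omega\rangle=(np-4)Ey^{-2}$. Consequently,
$$E\langle g,\delta-\Omega\rangle=(ap+b-np+4)\,Ey^{-2},\qquad E\|g\|_F^2\le C\,Ey^{-2},$$
where $C$ depends only on $\Pi_0$. Unless $b=p(n-a)-4$, adding a small multiple of $g$ with the appropriate sign improves $\delta$.

*Sufficiency in (ii).* Now $b=p(n-a)-4>2$. Put $L=(\det W)^{-a/2}y^{-b/2}$, so that $\delta=-2\nabla\log L$. The factor $(\det W)^{-a/2}y^{-1}$ is the Laplace transform of a measure on $\{\Xi\succeq0\}$. For $a\in\mathcal G_p$ this follows from the existence of $\mu_a$, and for $p-2<a<p-1$ from Lemma 7.3 after a congruence. The remaining factor $y^{1-b/2}$ is the transform of a measure on the open ray $\{x\Pi_0:x>0\}$. The convolution $\nu$ of these two measures lives on $\{\Omega\succ0\}$.

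We apply Lemma 7.2 with $B=0$. We have
$$E_We^{-zT/2}=\det(I+zW^{-1})^{-a/2}\,(1+z\operatorname{tr}\Pi_0/y)^{-b/2}$$
and $\operatorname{tr}\Pi_0/y\le\lambda$, so (a) holds. By the choice of $b$, the measure $\lambda^2f\,dW$ is invariant under dilations. Hence the integral in (b) is a constant multiple of the integral of $\lambda^2f$ over $\{\operatorname{tr}W=1\}$. It is finite because $E\|V^{-1}\|_2^2<\infty$ for $V\sim W_p(n-a,I)$ when $a<m-3$.

*Sufficiency in (i).* Use Theorem 3.1 if $a\in\mathcal G_p$, and part (ii) if $p-2<a<p-1$. ∎

For random intensities we need a direct form of the principle that admissible rules are gradients.

**Lemma 7.4.** *Let $\delta$ be admissible, with $p$ and $n$ arbitrary. There is a set $\mathcal Y\subset\mathbb R^{p\times n}$ of full measure such that*
$$\sum_{i=1}^k\langle\delta(Y_i),W_{i+1}-W_i\rangle\ge0\tag{7.4}$$
*for all $k$ and all $Y_1,\dots,Y_k\in\mathcal Y$, where $W_i=Y_iY_i'$ and $W_{k+1}=W_1$.*

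*Proof.* Let $\mathcal Y$ be the set of points of approximate continuity of $\delta$, and suppose that (7.4) fails. After passing to a subcycle, the $Y_i$ are distinct. There is then a bounded set $U$ of positive measure with three properties: the sets $Y_i+U$ are disjoint, $\delta$ is bounded on them, and for $Z\in U$ the sum (7.4) at the points $Y_i+Z$ equals $-k\eta$ with $\eta=\eta(Z)\ge\eta_0>0$.

Fix $Z\in U$. Let $\delta_i$ and $W_i$ refer to $Y_i+Z$, and put $\Delta_i=W_{i+1}-W_i$. Define
$$w_1=1,\qquad w_{i+1}=w_i\exp\bigl\{(\langle\delta_i,\Delta_i\rangle+\eta)/2\bigr\}.$$
Then $w_{k+1}=w_1$, and the $w_i$ are bounded on $U$. The numbers $v_i=w_ie^{-\langle\Omega,W_i\rangle/2}$ satisfy
$$v_{i+1}=v_i\exp\bigl\{(\langle\delta_i-\Omega,\Delta_i\rangle+\eta)/2\bigr\}.$$
Using $e^x\ge1+x$ and summing around the cycle, we get $\sum_iv_i(\langle\delta_i-\Omega,\Delta_i\rangle+\eta)\le0$.

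Replace $\delta_i$ by $\delta_i+\varepsilon w_i\Delta_i$ for all $Z\in U$. Up to a positive factor, the risk changes by
$$\int_U\sum_iv_i\bigl(2\varepsilon\langle\delta_i-\Omega,\Delta_i\rangle+\varepsilon^2w_i\|\Delta_i\|_F^2\bigr)dZ\le\varepsilon(-2\eta_0+C\varepsilon)\int_U\sum_iv_i\,dZ.$$
For small $\varepsilon$ this is negative for all $\Omega$, a contradiction. ∎

**Proof of Theorem 3.3.** Let $Y,\tilde Y\in\mathcal Y$ have rank $n$ and satisfy $\langle\Pi_0,W\rangle=\langle\Pi_0,\tilde W\rangle$. Since $\langle W^+,\tilde W\rangle=\|Y^+\tilde Y\|_F^2$, inequality (7.4) with $k=2$ gives
$$\hat\alpha(Y)\bigl(\|Y^+\tilde Y\|_F^2-n\bigr)+\hat\alpha(\tilde Y)\bigl(\|\tilde Y^+Y\|_F^2-n\bigr)\ge0.\tag{7.5}$$

We use two kinds of vector fields $V(Y)$. Both are subject to $\langle V,\Pi_0Y\rangle=0$, so their flows $Y_t$ preserve $\langle\Pi_0,W\rangle$. The first kind satisfies $Y'V=0$. The second has the form $V=YM$ with $M$ symmetric and traceless.

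The solution spaces have dimensions at least $n(p-n)-1>0$ and $n(n+1)/2-2>0$. The constraints have polynomial coefficients, so their rank is constant outside a proper algebraic set. Hence smooth nonvanishing fields of both kinds exist near almost every $Y$. Moreover, a compact set of positive measure contains a pair $Y,Y_t$ for every sufficiently small $t$.

For the first kind, differentiating $Y_t'\dot Y_t=0$ gives $Y'\ddot Y=-V'V$. Therefore
$$\|Y^+Y_t\|_F^2=n-t^2\operatorname{tr}\bigl((Y'Y)^{-1}V'V\bigr)+O(t^3),$$
locally uniformly in $Y$. Applying this also to the reversed flow shows that both brackets in (7.5) are negative for $\tilde Y=Y_t$ and small $t\ne0$. So $\{\hat\alpha>0\}$ is a null set.

For the second kind, $Y_t=YA_t$ with $\det A_t=1$ and $A_t=I+tM+O(t^2)$. For small $t\ne0$ the matrix $A_t$ is not orthogonal. The brackets are $\|A_t\|_F^2-n$ and $\|A_t^{-1}\|_F^2-n$, and both are positive by the inequality of arithmetic and geometric means. So $\{\hat\alpha<0\}$ is a null set.

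The statement on nonrandom intensities follows from the arguments for $a=0$ in the proof of Theorem 3.1, which do not use $p\le n$. ∎

**Proof of Theorem 4.1.** A cyclically monotone relation is contained in the subdifferential of a closed proper convex function (Rockafellar (1970), Theorem 24.8). By Lemma 7.4 there is thus a concave function $\varphi$ such that $\delta(Y)$ is a supergradient of $\varphi$ at $W$ for all $Y\in\mathcal Y$. These $W$ are dense in the positive definite cone. Hence $\varphi$ is finite and locally Lipschitz there, and $\delta=\nabla\varphi(W)$ almost surely.

Put $V=\Pi_0^{1/2}W\Pi_0^{1/2}$, let $V_0$ be its traceless part, and set
$$x=\log\det V,\qquad y=\operatorname{tr}V,\qquad u=V_0/\|V_0\|_F.$$
For $r>0$, the function $r\mapsto\log\det(yI/p+ru)$ has a negative derivative and tends to $-\infty$ at the boundary of the cone. So $(x,y,u)$ is a diffeomorphism from $\{V_0\ne0\}$ onto the product of $\{y>0,\ x<p\log(y/p)\}$ with a sphere. The sphere is connected because $p\ge2$.

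Now $\nabla x=W^{-1}$ and $\nabla y=\Pi_0$, and $\nabla\varphi$ lies in their span almost everywhere. The derivative of $\varphi$ with respect to $u$ therefore vanishes almost everywhere. Since $\varphi$ is locally Lipschitz, $\varphi=F(x,y)$. It follows that $n\hat\alpha=\partial_xF$ and $\hat\beta=\partial_yF$ almost surely.

Finally, take $\tilde W\ne W$ with the same $x$ and $y$. By concavity,
$$0=\varphi(\tilde W)-\varphi(W)\le n\hat\alpha\,\bigl(\operatorname{tr}(W^{-1}\tilde W)-p\bigr).$$
The bracket is positive because $\det(W^{-1}\tilde W)=1$. Hence $\hat\alpha\ge0$. ∎

**Proof of Corollary 4.1.** The statistic $\hat\alpha$ in (4.1) is negative on some open ball of matrices $W$. So $\widehat\Pi_{OLSE}$ is inadmissible.

On this ball, $\widehat\Pi_+$ is a constant multiple of $\langle W^{-1},\Pi_0\rangle\Pi_0$. If it were equal to $\nabla\varphi$, then $\varphi$, and with it $\langle W^{-1},\Pi_0\rangle$, would depend only on $\langle W,\Pi_0\rangle$ there. This is impossible because $W\mapsto\langle W^{-1},\Pi_0\rangle$ is strictly convex. ∎

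The two asymptotic theorems rest on the following lemma.

**Lemma 7.5.** *Let $M$ be an orthogonally invariant symmetric random matrix with $\sup_pE\|M\|_2^4<\infty$, such that $\tau(M)\to0$ and $\tau(M^2)\to v$ in probability. Let $A\succeq0$ and $D$ be nonrandom symmetric matrices with $\tau(A^2)$ and $\tau(D^2)$ bounded. Then $N=A^{1/2}MA^{1/2}$ satisfies*
$$\tau(ND)\to0,\qquad\tau(N^2)-v\,\tau(A)^2\to0\qquad\text{in probability.}$$

*Proof.* Replace $M$ by $OMO'$ with $O$ Haar distributed on $SO(p)$, and condition on $M$. The traceless part of $OMO'$ is centred and isotropic among traceless symmetric matrices. Hence the two conditional means are $\tau(M)\tau(AD)$ and
$$\tau(M)^2\tau(A^2)+\bigl(\tau(M^2)-\tau(M)^2\bigr)\tau(A)^2+O(\|M\|_2^2/p).$$
Since $\|A\|_2\le\|A\|_F\le C\sqrt p$, the two functions of $O$ have Lipschitz constants $C\|M\|_2$ and $C\|M\|_2^2$ in the Frobenius norm. An $l$-Lipschitz function on $SO(p)$ has variance at most $Cl^2/p$ (see Anderson et al. (2010), Section 4.4). The claim follows. ∎

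We also use standard facts on $V\sim W_p(k,I)$ when $p/k\to\gamma\in(0,\infty)$. All moments of $\|V/k\|_2$ are bounded, $\tau(V/k)\to1$, and $\tau((V/k-I)^2)\to\gamma$. If $\gamma<1$, every fixed moment of $\|kV^{-1}\|_2$ is eventually bounded, and
$$\tau(kV^{-1})\to(1-\gamma)^{-1},\qquad\tau(k^2V^{-2})\to(1-\gamma)^{-3}.$$

Put $s_0=c/(1-c)$, $s(\Omega)=s_0\tau(\Omega)^2$, $\tilde\Omega=mW^{-1}$ and $N=\tilde\Omega-\Omega$. Let $\mathcal P$ be the orthogonal projection onto $\mathbb R\Pi_0$, and let $\mathcal P^\perp$ be its complement.

If $\tau(\Omega^2)$ is bounded, Lemma 7.5 applies to $N$ with $A=\Omega$ and $v=s_0$. Take $D=I$, $D=\Pi_0$ and $D=\mathcal P^\perp\Omega$. This gives $\tau(N)\to0$, $\|\mathcal PN\|_F^2/p\to0$ and $\tau(N^2)=s(\Omega)+o_P(1)$, as well as
$$\frac1p\|\mathcal P^\perp(t\tilde\Omega-\Omega)\|_F^2=t^2\bigl(s(\Omega)+o_P(1)\bigr)+(1-t)^2d(\Omega)+t(1-t)\,o_P(1).\tag{7.6}$$
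The remainders do not depend on $t$.

**Proof of Theorem 4.2.** Fix a large integer $k$. The constants $C$ below do not depend on $k$. Define $x\in(1,3)$ by $k(x+x^{-1}-2)=k-1+2^{-k}$, and consider the two lists of length $2k$
$$(\underbrace{x,\dots,x}_k,\underbrace{x^{-1},\dots,x^{-1}}_k),\qquad(2^{-k},\underbrace{2,\dots,2}_k,\underbrace{1,\dots,1}_{k-1}).$$
They have the same sum, and both have product one. Let $D_i$ be the diagonal matrix that begins with $\lfloor p2^{-k}\rfloor$ copies of the $i$th list and continues with ones. Put $\Sigma^{(i)}=\Pi_0^{-1/2}D_i\Pi_0^{-1/2}$.

For large $p$ we have $1\le\tau(D_i^{-1})\le2$ and $\tau(D_2^{-2})\ge2^{k-1}$. Consequently,
$$C^{-1}\le s(\Omega^{(i)})\le C,\qquad d(\Omega^{(1)})\le Ck2^{-k},\qquad d(\Omega^{(2)})\ge C^{-1}2^k-C.\tag{7.7}$$

Next we compare the two laws of $(\det W,\langle\Pi_0,W\rangle)$. Represent $\Pi_0^{1/2}W\Pi_0^{1/2}$ as $D_i^{1/2}ZZ'D_i^{1/2}$, with the same lower triangular Bartlett factor $Z=(z_{jl})$ for both $i$. The two determinants coincide and involve only the diagonal of $Z$. The two traces differ by
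$$\Delta=\sum_j(D_1-D_2)_{jj}(ZZ')_{jj}.$$
The $(ZZ')_{jj}$ are independent $\chi^2_n$ variables, so $E\Delta=0$ and $E\Delta^2\le Cnp\,k2^{-k}$. Only rows with $j\le p/2$ enter $\Delta$.

Both traces contain the summand $\sum_{j>p/2}\sum_{l<j}z_{jl}^2$. This is a chi-square variable with at least $p^2/8$ degrees of freedom, and it is independent of all other entries of $Z$. Its density is unimodal and bounded by $C/p$. Conditioning on the other entries, we see that the two laws have total variation distance at most $CE|\Delta|/p\le C\sqrt{k2^{-k}}$. This is less than $\frac13$ for large $k$.

Write an admissible linear shrinkage estimator as $\delta=\hat t\,\tilde\Omega+\hat\beta\Pi_0$. By Theorem 4.1, $\hat t$ is a function of the pair just considered. Hence
$$P_1(\hat t\ge\tfrac12)+P_2(\hat t<\tfrac12)\ge\tfrac23,$$
and one of the two probabilities is at least $\frac13$.

By (7.6), $\|\delta-\Omega\|_F^2/p$ is at least $s(\Omega)/4-o_P(1)$ on $\{\hat t\ge\frac12\}$, and at least $d(\Omega)/4-o_P(1)$ on $\{\hat t<\frac12\}$. The remainders do not depend on $\delta$. On the other hand, $\ell^*/p\le\min\{d(\Omega),\,s(\Omega)+o_P(1)\}$. By (7.7), a sufficiently large $k$ gives the assertion. ∎

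**Proof of Theorem 5.1.** On $\mathcal B_n(\rho)$ the quantity $\tau(\Omega^2)=d(\Omega)+\tau(\Omega\Pi_0)^2/\tau(\Pi_0^2)$ is bounded by a constant $C_0$. The claimed limit equals $s_0\rho/(s_0+\rho)$.

*Upper bound.* By (4.1),
$$\widehat\Pi_+=\mathcal P\tilde\Omega+\hat t\,\mathcal P^\perp\tilde\Omega,\qquad\hat t=\max\Bigl\{0,\ 1-\frac{(\operatorname{tr}\tilde\Omega)^2}{m\|\mathcal P^\perp\tilde\Omega\|_F^2}\Bigr\}.$$
The normalized loss is at most $3\tau(N^2)+2d(\Omega)$. It is bounded in $L^2$, because $\tau(N^2)\le\|M\|_2^2\,\tau(\Omega^2)$ with $M$ as in Lemma 7.5.

Take any sequence $\Omega\in\mathcal B_n(\rho)$, and pass to a subsequence along which $s(\Omega)\to s\le s_0$ and $d(\Omega)\to d\le\rho$. If $s+d=0$, the normalized risk tends to zero. Otherwise $\hat t\to d/(s+d)$ in probability. By (7.6), the normalized risk then tends to $sd/(s+d)\le s_0\rho/(s_0+\rho)$.

*Lower bound.* Fix $\theta\in(0,1)$ and put
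$$t=\frac\rho{s_0+\rho},\qquad a=\lfloor tm\rfloor,\qquad A=\frac{\theta\,\Pi_0}{\tau(\Pi_0)},\qquad B=(1-t)A.$$
Let $V\sim W_p(n-a,I)$, and let $G$ be an independent $p\times a$ standard normal matrix. Define
$$W=B^{-1/2}VB^{-1/2},\qquad Z=B^{1/2}V^{-1/2}G,\qquad\Omega=B+ZZ'.$$
The joint density of $(W,Z)$ is proportional to $(\det W)^{(m-1)/2}e^{-\langle\Omega,W\rangle/2}$. So $W\sim W_p(n,\Omega^{-1})$ given $\Omega$, and the law of $\Omega$ is a prior for our model.

Given $W$, the columns of $Z$ are independent $N_p(0,W^{-1})$ vectors. The normalized Bayes risk is therefore
$$\frac apE\bigl[(\operatorname{tr}W^{-1})^2+\operatorname{tr}W^{-2}\bigr]\ge\frac{ap\,\tau(B)^2}{(m-a-1)^2}\longrightarrow\theta^2ts_0.\tag{7.8}$$

It remains to show that the prior concentrates on $\mathcal B_n(\rho)$. Let $F=V^{-1/2}GG'V^{-1/2}$. In probability,
$$\tau(aV^{-1})\to\frac t{1-t},\qquad\tau(a^2V^{-2})\to\frac{t^2}{(1-t)^2}\Bigl(1+\frac{s_0}{1-t}\Bigr).$$
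Apply Lemma 7.5, conditionally on $V$, to the matrix $GG'/a-I$, for which $v=s_0/t$. This gives $\tau(F)\to t/(1-t)$ and $\tau(F^2)-\tau(F)^2\to ts_0/(1-t)^3$.

Thus $M=(1-t)(I+F)-I$ satisfies the hypotheses of Lemma 7.5 with $v=ts_0/(1-t)=\rho$. Since $\Omega=A+A^{1/2}MA^{1/2}$, we get $\tau(\Omega)\to\theta$ and $\tau((\Omega-A)^2)\to\theta^2\rho$. Hence $P(\Omega\in\mathcal B_n(\rho))\to1$.

Projecting an estimator onto the ball $\{\tau(\delta^2)\le C_0\}$ does not increase its risk on $\mathcal B_n(\rho)$. After this projection the normalized loss is bounded in $L^2$ under the prior, uniformly in the estimator. The event $\Omega\notin\mathcal B_n(\rho)$ therefore contributes $o(1)$ to the normalized average risk. By (7.8), the lower limit of the normalized minimax risk is at least $\theta^2s_0\rho/(s_0+\rho)$. Letting $\theta\uparrow1$ completes the proof. ∎
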